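\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathrm{sd}}

\title{\textsc{The Gaussian Bootstrap $\ell_p$-Test under Symmetry:\\ A Phase Transition at $p=2+\sqrt3$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case size of the Gaussian bootstrap test based on the $\ell_p$-norm of a sample mean. The data are assumed to be symmetric, with no condition on moments, dimension, or dependence between coordinates. We show that the size is at most a constant multiple of the nominal level if $2+\sqrt3<p<\infty$. No such constant exists if $p=\infty$, or if $p<2+\sqrt3$ and $p\neq2$, even for large i.i.d. samples. The positive result is an extension of Pinelis' Rademacher--Gaussian tail comparison to $\ell_p$, with the same threshold on both sides and a dimension-free constant. The best constant grows exponentially in $p$. The guarantee holds at all levels if the covariance is estimated under the null. With the ordinary sample covariance it holds at levels $\alpha\ge e^{-c\sqrt n}$, and the order $\sqrt n$ is optimal.
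\end{abstract}

\section{Introduction}

\subsection{Controlling the type 1 error without asymptotics}\label{subsec:questions}
Let $X_1,\dots,X_n\in\R^d$ be observations with center $\mu$, and consider
\begin{align*}
H_0:\ \mu=0\qquad\text{vs.}\qquad H_1:\ \mu\neq0.
\end{align*}
Linear restrictions $R\mu=r$ reduce to this case on replacing $X_i$ by $RX_i-r$. \citet{GF} test $H_0$ by comparing the $\ell_p$-norm of the sample mean with the $\ell_p$-norm of a Gaussian vector with estimated covariance. Like related work for $p=\infty$ \citep{CCK} and $p=2$ \citep{FK}, their analysis rests on a Gaussian approximation. It therefore needs moment conditions which restrict the dimension. It also bounds the error in the size additively, which says little at the very small levels used when many hypotheses are tested at once.

Student's and Hotelling's tests have a guarantee of a different kind. For symmetric data their self-normalized forms have size at most $4.47\alpha$, whether or not a central limit theorem applies \citep{Efron,EE,Pin94}. Giessing and Fan select the exponent $p$ on grounds of power. We ask whether $p$ also determines the availability of such a guarantee.
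\begin{itemize}
\item \emph{For which $p$ is the size of the bootstrap test at most a constant multiple of $\alpha$, for all symmetric data in all dimensions?} (Sections~\ref{subsec:positive} and~\ref{sec:negative})
\item In practice one centers the data at the sample mean, which lowers the critical value. \emph{Does the guarantee survive centering?} (Section~\ref{subsec:size})
\end{itemize}

\subsection{The test and its worst-case constant}
Let $T_{n,p}=\|n^{-1/2}\sum_iX_i\|_p$, and let $c^*_p(1-\alpha;\Omega)$ be the $(1-\alpha)$-quantile of $\|Z\|_p$ for $Z\sim N(0,\Omega)$. The test is
\begin{align*}
\varphi_\alpha(T_{n,p},\Omega)=\mathbf 1\{T_{n,p}>c_p^*(1-\alpha;\Omega)\}.
\end{align*}
We take the inequality to be strict so that a sample of zeros is not rejected. For $\Omega$ we use one of
\begin{align*}
\widetilde\Omega_n=\frac1n\sum_{i=1}^nX_iX_i',\qquad \widehat\Omega_n=\frac1n\sum_{i=1}^n(X_i-\bar X_n)(X_i-\bar X_n)'.
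\end{align*}
Both appear in \citet{GF}. The second gives the usual Gaussian multiplier bootstrap.

Let $\eps_i$ be independent random signs and $g_i$ independent standard normal variables. Define $K_p\in[1,\infty]$ as the smallest constant such that
\begin{align}\label{eq:K}
\P\Big(\Big\|\sum_{i=1}^n\eps_ix_i\Big\|_p>t\Big)\le K_p\,\P\Big(\Big\|\sum_{i=1}^ng_ix_i\Big\|_p>t\Big)
\end{align}
for all $n,d\ge1$, $x_1,\dots,x_n\in\R^d$ and $t>0$. If $X_i=\eps_ix_i$, then the left side is a tail probability of the statistic and the right side is its bootstrap estimate under $\widetilde\Omega_n$. So our first question asks when $K_p$ is finite.

It is essential that the same $t$ appears on both sides of \eqref{eq:K}. The classical comparison for general norms \citep[eq.~(4.8)]{LT} inflates the Gaussian sum by $\sqrt{\pi/2}$. A Gaussian $\ell_p$-norm can have relative fluctuations of order $d^{-1/2}$, so that comparison gives no dimension-free control of the size.

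\subsection{Contributions and outline}
Our \emph{main result} is that, for $p\notin\{2,2+\sqrt3\}$, the constant $K_p$ is finite if and only if $2+\sqrt3<p<\infty$ (Corollary~\ref{cor:main}). We also show that $\log K_p\asymp p$ for large $p$. We know of no earlier dimension-free inequality of the form \eqref{eq:K} for a non-Euclidean $\ell_p$-norm. We do not settle the single exponent $p=2+\sqrt3$.

The \emph{statistical consequence} is a finite-sample bound on the size for both covariance estimates (Section~\ref{subsec:size}). For the other exponents we construct i.i.d. counterexamples with explicit lower bounds on the size (Section~\ref{sec:negative}).

The \emph{probabilistic tools} are collected in Appendix~\ref{app:tools}. They are a fourth-order convexity property of $\ell_p$-norms, a doubling inequality for the quantiles of Gaussian $\ell_p$-norms, and a bound on random sections of symmetric convex sets. All proofs are in Appendices~\ref{app:main} and~\ref{app:aux}.

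\subsection{Notation}
Put $p_*=2+\sqrt3\approx3.732$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $g=(g_1,\dots,g_n)'$. The variable $g_0$ is a further independent standard normal. For a random variable $Y$ we write $\|Y\|_{L^r}=(\E|Y|^r)^{1/r}$ and $\sd(Y)$ for the standard deviation. Unless stated otherwise, $c,C,C_1,\dots$ are positive absolute constants, and $c,C$ may change from line to line.

\section{Finite-sample properties of the bootstrap test}

\subsection{A symmetry assumption}
Our only assumption is the one introduced by \citet{Efron}.

\begin{assumption}[Orthant symmetry]\label{ass}
Under $H_0$, the sample $(X_1,\dots,X_n)$ has the same law as $(\eps_1X_1,\dots,\eps_nX_n)$, where the signs are independent of the data.
\end{assumption}

This holds for independent observations with $X_i\overset{d}{=}-X_i$, identically distributed or not. It covers all elliptical laws, and differences within independent exchangeable pairs. It is preserved if each $X_i$ is divided by its norm, or if coordinate $k$ is divided by $(\sum_iX_{ik}^2)^{1/2}$.

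\subsection{Tail comparison above the critical exponent}\label{subsec:positive}
For $p_*<p<\infty$, let $m=m(p)$ be the smallest integer $m\ge5$ with
\begin{align}\label{eq:m}
\frac{m-3}{m-1}\ge\frac{2}{3+\sqrt3}\cdot\frac{p-2}{p-3}.
\end{align}
For $p>3$, the right side is less than one exactly when $p>p_*$. For $p\ge4$ we have $m\le14$.

\begin{theorem}[Rademacher--Gaussian comparison in $\ell_p$]\label{thm:tail}
If $p_*<p<\infty$, then $K_p\le m!\,e^{Cmp}$. In particular, $K_p\le e^{Cp}$ for all $4\le p<\infty$.
\end{theorem}

\begin{remark}[Comparison with the Euclidean inequalities of \citet{Pin94} and \citet{CLT}]
For $d=1$, Pinelis proved \eqref{eq:K} with constant $2e^3/9$, building on \citet{Eaton}. The optimal constant is due to \citet{BD}. For $p=2$, Pinelis covered vectors whose Gram matrix is a projection. Chasapis, Liu and Tkocz covered vectors spanning a plane, conjectured the general Euclidean case, and observed that \eqref{eq:K} fails in $\ell_1$.

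We follow the plan of Eaton and Pinelis: compare generalized moments one summand at a time, then convert moments into tails. For $p\ne2$ both steps need a new argument. The third derivative of $\|\cdot\|_p^p$ contributes a term of the wrong sign to the first step. The earlier versions of the second step use log-concavity of explicit densities, which is not available here. Our proof also runs for $p=2$ with $m=5$, since the third derivative then vanishes. The contribution of this paper is the non-Euclidean range.
\end{remark}

\subsection{Size of the test}\label{subsec:size}

\begin{theorem}[Finite-sample size]\label{thm:size}
Suppose that Assumption~\ref{ass} holds and $K_p<\infty$. Then under $H_0$, for all $n$ and $d$,
\begin{itemize}
\item[(i)] $\E[\varphi_\alpha(T_{n,p},\widetilde\Omega_n)]\le K_p\alpha$ for all $\alpha\in(0,1)$;
\item[(ii)] $\E[\varphi_\alpha(T_{n,p},\widehat\Omega_n)]\le2K_p\alpha+C\exp\{-cn/\log(1/\alpha)\}$ for all $\alpha\in(0,1/100]$.
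\end{itemize}
The bound in (ii) is at most $(2K_p+C)\alpha$ whenever $\log(1/\alpha)\le\sqrt{cn}$.
\end{theorem}

\begin{remark}[On the range of levels]
The order $\sqrt n$ cannot be improved, even for normal data with $d=1$. In that case the test rejects if $|Y|>z$, where $2\bar\Phi(z)=\alpha$ and $Y$ is a rescaled Student statistic with density at least $c(1+u^2/n)^{-n/2}$. The ratio of this density to $\phi(u)$ is at least $c\exp\{c\min(u^4/n,u^2)\}$. So the size divided by $\alpha$ diverges if $\log(1/\alpha)/\sqrt n\to\infty$.
\end{remark}

\begin{remark}[Comparison with the \emph{non-asymptotic resampling} of \citet{ABR}]
Arlot, Blanchard and Roquain obtain finite-sample guarantees in any dimension, for Gaussian or bounded symmetric data, by adding remainder terms to resampled thresholds. Under Assumption~\ref{ass} one can also calibrate $T_{n,p}$ exactly by flipping signs. Theorem~\ref{thm:size} instead concerns the unmodified Gaussian critical value. In particular, \eqref{eq:K} says that the Gaussian $p$-value based on $\widetilde\Omega_n$ is never smaller than $1/K_p$ times the sign-flip $p$-value.
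\end{remark}

\begin{remark}[Comparison with the \emph{spherical bootstrap} of \citet{GF}]
The spherical bootstrap has no such guarantee. With $\widehat\Omega_n$ and rank $n-1$, its proxy statistic is $\sqrt{1-1/n}\,\|\sum_iu_iX_i\|_p$ for a random unit vector $u$. Let the $X_i$ be i.i.d. uniform on $\{\pm1\}^d$, fix $n\ge3$, and let $d\to\infty$. Then $d^{-1}\|\sum_iu_iX_i\|_p^p\to\E|\sum_iu_i\eps_i|^p$ uniformly over unit vectors $u$. For $3\le p<\infty$ the limit is largest at $u_i\equiv n^{-1/2}$ \citep{Eaton,Kom}, and this choice gives $T_{n,p}$. Hence the rejection probability tends to one at every level.
\end{remark}

\section{Exponents for which the guarantee fails}\label{sec:negative}
We state the lower bounds for large i.i.d. samples, so that they are not small-sample effects. Define
\begin{align*}
A_p(\alpha)=\liminf_{n\to\infty}\ \sup\ \E[\varphi_\alpha(T_{n,p},\widetilde\Omega_n)],
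\end{align*}
where the supremum is over all $d$ and all i.i.d. samples from symmetric, finitely supported laws on $\R^d$. Since $\widetilde\Omega_n-\widehat\Omega_n$ is positive semi-definite, the inequality of \citet{And} shows that $\widehat\Omega_n$ gives a critical value no larger than that of $\widetilde\Omega_n$. The following bounds therefore hold for $\widehat\Omega_n$ as well.

\begin{theorem}[Lower bounds on the worst-case size]\label{thm:lower}\leavevmode
\begin{itemize}
\item[(i)] If $1\le p<2$ or $p=\infty$, then $A_p(\alpha)=1$ for all $\alpha\in(0,1)$.
\item[(ii)] If $2<p<3$, there is $\theta_p<1$ such that $A_p(\alpha)\ge\alpha^{\theta_p}$ for all small $\alpha$.
\item[(iii)] If $2<p<p_*$, there is $c_p>0$ such that, for all small $\alpha$,
\begin{align*}
A_p(\alpha)\ge\alpha\exp\Big(c_p\frac{L^{4/p-1}}{(\log L)^4}\Big),\qquad L=\log(1/\alpha).
\end{align*}
\item[(iv)] For all sufficiently large finite $p$, $A_p(e^{-p/4000})\ge1/2$.
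\end{itemize}
\end{theorem}

The case $p<2$ adapts the $\ell_1$ example of \citet{CLT}. Since $A_p(\alpha)\le K_p\alpha$, Theorems~\ref{thm:tail} and~\ref{thm:lower} give the following.

\begin{corollary}[Phase transition]\label{cor:main}
Let $p\in[1,\infty]\setminus\{2,2+\sqrt3\}$. Then $K_p<\infty$ if and only if $2+\sqrt3<p<\infty$. Moreover, $\log K_p\asymp p$ as $p\to\infty$.
\end{corollary}

\begin{remark}[On the number $2+\sqrt3$]
The following heuristic explains both proofs. A sign and a normal variable first differ in their fourth moments. Conditioning on a rare rejection acts like an exponential tilt $e^\psi$ on each small summand. So signs beat Gaussians when $(e^\psi)''''(0)<0$. For $\psi(s)=\lambda(|1+s|^p-1)+\text{(linear term)}$, with $\psi'(0)=-a$ and $\psi''(0)=b>0$,
\begin{align}\label{eq:quartic}
(e^\psi)''''(0)=a^4+6a^2b+3b^2-4(p-2)ab+(p-2)(p-3)b.
\end{align}
For $p>2$ this can be negative exactly when $p<2+\sqrt3$. The gain must also add up over many summands before one large Gaussian coordinate becomes the likelier cause of an exceedance. In our construction this requires $p<4$, which holds because $2+\sqrt3<4$.
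\end{remark}

\section{Discussion}
We return to the questions of Section~\ref{subsec:questions}.
\begin{itemize}
\item \emph{On the choice of exponent:} Symmetry alone bounds the relative size distortion for $p=4$, but not for $p=3$ or $p=\infty$. It also fails to do so for the exponent $p=\log d$, which \citet{GF} recommend against sparse alternatives. The proof of Theorem~\ref{thm:lower}(i) gives symmetric data on which that test rejects with probability tending to one.
\item \emph{On the covariance estimate:} Centering changes the bound by a constant factor as long as $\log(1/\alpha)\le c\sqrt n$, whatever the dimension.
\end{itemize}
Three questions remain open.
\begin{itemize}
\item \emph{Is $K_p$ finite at $p=2+\sqrt3$?} The power $m(p)$ diverges there, and the gain in our counterexample vanishes.
\item \emph{What is the order of $A_p(\alpha)$ for $2<p<2+\sqrt3$?} We prove only lower bounds. The one in Theorem~\ref{thm:lower}(iii) grows very slowly and says nothing about conventional levels.
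\item \emph{How large is $K_4$?} Our constants are far too large to be used for recalibrating the test.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Anderson(1955)]{And} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\bibitem[Arlot et al.(2010)]{ABR} Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Ann. Statist.} 38, 51--82.
\bibitem[Bentkus and Dzindzalieta(2015)]{BD} Bentkus, V. and Dzindzalieta, D. (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli} 21, 1231--1237.
\bibitem[Chasapis et al.(2021)]{CLT} Chasapis, G., Liu, R. and Tkocz, T. (2021). Rademacher--Gaussian tail comparison for complex coefficients and related problems. arXiv:2106.02421.
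\bibitem[Chernozhukov et al.(2013)]{CCK} Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
\bibitem[De et al.(2022)]{DNS} De, A., Nadimpalli, S. and Servedio, R. A. (2022). Convex influences. \emph{Proc. ITCS 2022}.
\bibitem[Eaton(1970)]{Eaton} Eaton, M. L. (1970). A note on symmetric Bernoulli random variables. \emph{Ann. Math. Statist.} 41, 1223--1226.
\bibitem[Eaton and Efron(1970)]{EE} Eaton, M. L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 65, 702--711.
\bibitem[Efron(1969)]{Efron} Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64, 1278--1302.
\bibitem[Ehrhard(1983)]{Ehr} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.
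\bibitem[Fang and Koike(2020)]{FK} Fang, X. and Koike, Y. (2020). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.
\bibitem[Giessing and Fan(2023)]{GF} Giessing, A. and Fan, J. (2023). A bootstrap hypothesis test for high-dimensional mean vectors. arXiv:2309.01254.
\bibitem[Komorowski(1988)]{Kom} Komorowski, R. (1988). On the best possible constants in the Khintchine inequality for $p\ge3$. \emph{Bull. London Math. Soc.} 20, 73--75.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Nelson(1973)]{Nel} Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.
\bibitem[Paouris and Valettas(2018)]{PV} Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46, 1441--1454.
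\bibitem[Pinelis(1994)]{Pin94} Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.} 22, 357--368.
\bibitem[Pr\'ekopa(1973)]{Pre} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textsc{Supplementary Materials}\end{center}

\section{Comparing Rademacher and Gaussian $\ell_p$-statistics}\label{app:tools}

\subsection{Results from the literature}
We use three classical facts.
\begin{itemize}
\item[(E)] If $V:\R^n\to\R$ is convex, then $t\mapsto\Phi^{-1}(\P(V(g)\le t))$ is concave \citep{Ehr}. Hence $V(g)\overset d=h_V(g_0)$ for a convex nondecreasing function $h_V$.
\item[(N)] Let $U_\rho F(z)=\E F(\rho z+\sqrt{1-\rho^2}\,g)$. If $1<r<r'$ and $\rho^2\le(r-1)/(r'-1)$, then $\|U_\rho F(g)\|_{L^{r'}}\le\|F(g)\|_{L^r}$ \citep{Nel}.
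\item[(P)] Marginals of log-concave functions are log-concave \citep{Pre}.
\end{itemize}

\subsection{Moments, quantiles, and random sections}
Fix $x_1,\dots,x_n\in\R^d$, not all zero, and put $W(z)=\|\sum_iz_ix_i\|_p^p$ for $z\in\R^n$. The distribution function of $W(g)$ is continuous, and strictly increasing on $[0,\infty)$. Define $h$ and $k$ by
\begin{align*}
\P(W(g)\le h(x))=\Phi(x),\qquad k(x)=h(x)-h(0),\qquad x\in\R.
\end{align*}
By (E), both are convex and increasing.

\begin{lemma}[Comparison of generalized moments]\label{lem:moment}
Let $p_*<p<\infty$ and $m=m(p)$. Then $\E(W(\eps)-s)_+^m\le\E(W(g)-s)_+^m$ for all $s\in\R$.
\end{lemma}

The next lemma takes the place of log-concavity of the Gaussian tail. Quantiles are measured from the median, so it remains informative when $W(g)$ is highly concentrated.

\begin{lemma}[Doubling of centered quantiles]\label{lem:doubling}
There is an absolute constant $C_0\ge1$ with the following property. If $3\le p<\infty$ and $q=C_0p$, then $k(2x)\le2^qk(x)$ for all $x\ge\sqrt q$.
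\end{lemma}

Centering the data amounts to intersecting a ball of the norm with a random hyperplane. The last lemma controls the effect of this.

\begin{lemma}[Random sections]\label{lem:section}
Let $\mathcal K\subset\R^n$ be closed, convex and symmetric, with $\beta=\P(g\notin\mathcal K)\in(0,1/50]$. Let $\Pi_\eps$ be the orthogonal projection onto $\eps^\perp$. Then
\begin{align*}
\P\big(\P(\Pi_\eps g\notin\mathcal K\mid\eps)\le\beta/2\big)\le C\exp\{-cn/\log(1/\beta)\}.
\end{align*}
\end{lemma}

\section{Proofs of the main theorems}\label{app:main}

\subsection{Proofs for Section~\ref{subsec:positive}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tail}}]
We may assume that some $x_i$ is nonzero. Write $t^p=h(x)$, so that the Gaussian probability in \eqref{eq:K} equals $\bar\Phi(x)$. Recall that $\bar\Phi(u)\ge e^{-u^2}$ for $u\ge2$. If $x\le\sqrt{8qm}$, then $1\le e^{8qm}\bar\Phi(x)$ and there is nothing to prove.

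Otherwise put $y=x-1/x$. Then $y\ge x/2$ and $y^2\ge2qm$. Markov's inequality and Lemma~\ref{lem:moment} with $s=h(y)$ give
\begin{align}\label{eq:markov}
\P(W(\eps)>h(x))\le\int_y^\infty\Big(\frac{h(z)-h(y)}{h(x)-h(y)}\Big)^m\phi(z)\,dz.
\end{align}
Iterating Lemma~\ref{lem:doubling} gives $k(\lambda y)\le(2\lambda)^qk(y)$ for all $\lambda\ge1$. By convexity, for $z>y$,
\begin{align*}
\frac{h(x)-h(y)}{x-y}\ge\frac{k(y)}y,\qquad
\frac{h(z)-h(y)}{z-y}\le\frac{h(2z)-h(z)}z\le\frac{k(2z)}y\le\Big(\frac{4z}y\Big)^q\frac{k(y)}y.
\end{align*}
Substitute $z=y+v/y$. The ratio in \eqref{eq:markov} is then at most
\begin{align*}
\frac{xv}{y}\,4^q\Big(1+\frac v{y^2}\Big)^q\le2v\,4^qe^{v/(2m)},
\end{align*}
and $\phi(z)\le\phi(y)e^{-v}$. So the right side of \eqref{eq:markov} is at most
\begin{align*}
\frac{\phi(y)}y\,2^m4^{qm}\int_0^\infty v^me^{-v/2}\,dv=\frac{\phi(y)}y\,2^{2m+1}4^{qm}m!.
\end{align*}
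Finally, $\phi(y)/y\le2e\,\phi(x)/x\le4e\,\bar\Phi(x)$.
\end{proof}

\subsection{Proofs for Section~\ref{subsec:size}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:size}}]
By Assumption~\ref{ass} and conditioning, we may take $X_i=\eps_ix_i$ with fixed $x_i$. If all $x_i$ vanish, the test does not reject, so assume otherwise.

Statement (i). The matrix $\widetilde\Omega_n$ does not depend on $\eps$, and $n^{-1/2}\sum_ig_ix_i\sim N(0,\widetilde\Omega_n)$. Apply \eqref{eq:K} with $t=\sqrt n\,c_p^*(1-\alpha;\widetilde\Omega_n)$.

Statement (ii). Choose $t$ so that $\mathcal K=\{z:\|\sum_iz_ix_i\|_p\le t\}$ satisfies $\P(g\notin\mathcal K)=2\alpha$. Since $\Pi_\eps=I-\eps\eps'/n$, the vector $n^{-1/2}\sum_i(\Pi_\eps g)_ix_i$ has conditional law $N(0,\widehat\Omega_n)$ given $\eps$. If $\P(\Pi_\eps g\notin\mathcal K\mid\eps)>\alpha$, then $\sqrt n\,c_p^*(1-\alpha;\widehat\Omega_n)\ge t$, and rejection implies $\eps\notin\mathcal K$. By \eqref{eq:K}, $\P(\eps\notin\mathcal K)\le2K_p\alpha$. Lemma~\ref{lem:section} with $\beta=2\alpha$ bounds the probability of the remaining case.
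\end{proof}

\subsection{Proofs for Section~\ref{sec:negative}}
Most of our examples come from one family. Fix $d$ and parameters $\nu,\tau>0$ and $\sigma,\eta\ge0$. Let $e_1,\dots,e_d$ be the standard basis and $\mathbf 1=\sum_ke_k$. For $n>\nu d$, let each observation be an independent random sign times
\begin{align*}
\tau\Big(e_k-\frac\eta d\mathbf 1\Big)\ \text{ with probability }\frac\nu n\quad(k=1,\dots,d),\qquad
\frac\sigma{\sqrt n}\mathbf 1\ \text{ with probability }1-\frac{\nu d}n.
\end{align*}
Let $n_k$ be the number of observations of type $k$. As $n\to\infty$, the counts $n_1,\dots,n_d$ converge in law to independent Poisson$(\nu)$ variables. Given the counts, $\sum_iX_i$ converges in law to
\begin{align}\label{eq:limit}
\xi=y\mathbf 1+(s_1,\dots,s_d)',\qquad y=\sigma g_0-\frac\eta d\sum_ks_k,
\end{align}
where the $s_k$ are independent, and $s_k$ is $\tau$ times a sum of $n_k$ signs. We call this model R. The bootstrap law $N(0,n\widetilde\Omega_n)$ depends on the data only through the counts. It converges to the law of \eqref{eq:limit} with $s_k\sim N(0,n_k\tau^2)$, which we call model G.

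For $u>0$, let $P_R$ be the probability that $\|\xi\|_p^p>ud$ in model R, given the counts. Let $P_G$ be the probability that $\|\xi\|_p^p\ge ud$ in model G, given the counts. If $P_G<\alpha$, then $\sqrt n\,c_p^*(1-\alpha;\widetilde\Omega_n)\le(ud)^{1/p}$ for large $n$. So the portmanteau theorem and Fatou's lemma give
\begin{align}\label{eq:master}
A_p(\alpha)\ge\E\big[P_R\,\mathbf 1\{P_G<\alpha\}\big],
\end{align}
where the expectation is over the Poisson counts.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(i), (ii) and (iv)}]
First take $\eta=0$ and $\tau=1$. Let $F_R(y)$ and $F_G(y)$ denote $\E|y+s_1|^p$ in the two models, averaged over $n_1$ as well. As $d\to\infty$, the law of large numbers shows that $d^{-1}\|\xi\|_p^p$ converges in probability to $F_R(\sigma g_0)$ in model R and to $F_G(\sigma g_0)$ in model G.

Let $p<2$ and $\sigma=0$. We have $F_R(0)=\nu+O(\nu^2)$ and $F_G(0)=\nu\E|g_0|^p+O(\nu^2)$, with $\E|g_0|^p<1$. For small $\nu$, choose $u$ with $F_G(0)<u<F_R(0)$. Then $P_G\to0$ and $P_R\to1$ in probability, so $A_p(\alpha)=1$.

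Let $2<p<3$ and $\nu=1$. In both models $s_1$ is symmetric, has all moments, and has variance one. Its fourth moment is smaller by $2$ in model R. By Taylor's formula,
\begin{align*}
F_R(y)-F_G(y)=\Big(-2\binom p4+o(1)\Big)y^{p-4}\qquad\text{as }y\to\infty,
\end{align*}
and $\binom p4<0$. So there are $0<y_1<y_2$ and $u$ with $F_G(y_2)<u<F_R(y_1)$. Both functions are even, continuous, and strictly increasing on $[0,\infty)$. Given $\alpha$, choose $\sigma$ with $\P(\sigma|g_0|>y_2)=\alpha$. The limit of $P_G$ is then less than $\alpha$, and \eqref{eq:master} gives
\begin{align*}
A_p(\alpha)\ge\P(\sigma|g_0|>y_1)=\alpha^{(y_1/y_2)^2+o(1)}\qquad\text{as }\alpha\to0.
\end{align*}
This proves (ii).

For large exponents, suppose that $N$ observations are i.i.d. uniform on $\{\pm1\}^d$ and the others are zero. Then $\|\sum_ig_iX_i\|_p$ is at most $d^{1/p}$ times a sum of $N$ of the $|g_i|$. By Gaussian concentration, it exceeds $0.9Nd^{1/p}$ with conditional probability at most $e^{-N/200}$. The number of coordinates in which all $N$ signs agree is Binomial$(d,2^{1-N})$. If $d2^{-N}\to\infty$ and $p\ge7N$, then with probability tending to one,
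\begin{align*}
\Big\|\sum_iX_i\Big\|_p\ge N(d2^{-N})^{1/p}\ge2^{-1/7}Nd^{1/p}>0.9Nd^{1/p}.
\end{align*}
In that case the test rejects at every level $\alpha\ge e^{-N/200}$.

Taking $N=n$ and $d=\lceil e^{7n}\rceil$ proves (i) for $p=\infty$, and also covers $p=\log d$. For (iv), let each observation be nonzero with probability $p/(10n)$. Then $N$ is asymptotically Poisson$(p/10)$. For large $p$ it lies in $[p/20,p/7]$ with limiting probability at least $1/2$. Let $d\to\infty$ to conclude.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(iii)}]
In this proof constants may depend on $p$, but not on $\nu\in(0,1)$. Limits are taken as $d\to\infty$ with $\nu$ fixed.

\emph{Step 1: Parameters.} Put
\begin{align*}
a=\frac{p-2}{3+\sqrt3},\quad b=\frac{a^2}{\sqrt3},\quad\lambda=\frac b{p(p-1)},\quad\eta=1+\frac a{\lambda p},\quad\sigma^2=\frac1{\lambda pd},\quad\tau=\frac{d^{1/p-1/2}}{\log d},
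\end{align*}
and let $\psi(s)=\lambda(|1+s|^p-1-p\eta s)$. Then $\psi'(0)=-a$ and $\psi''(0)=b$. Write $e^{\psi(s)}=\sum_j\omega_js^j$ for $|s|<1$. Since $a^4+3b^2=2\sqrt3a^2b$, formula \eqref{eq:quartic} gives
\begin{align*}
24\,\omega_4=b\big[(6+2\sqrt3)a^2-4(p-2)a+(p-2)(p-3)\big]=\frac{b(p-2)(p-p_*)}{\sqrt3}<0.
\end{align*}
Put $\gamma=-2\omega_4>0$ and $\Delta=d\tau^4=d^{4/p-1}/(\log d)^4$. Since $p<4$, $\Delta$ grows faster than any power of $\log d$.

We take $u=1$ in \eqref{eq:master}. With probability tending to one, the counts satisfy
\begin{align*}
\max_kn_k\le\log d,\qquad\Big|\sum_kn_k-\nu d\Big|\le\sqrt d\log d,\qquad\Big|\sum_kn_k^2-(\nu+\nu^2)d\Big|\le\sqrt d\log d.
\end{align*}
Fix such counts. All estimates below are uniform over them. Write $v_k=n_k\tau^2\le d^{2/p-1}/\log d$.

\emph{Step 2: Truncated exponential moments.} Let $\theta>0$. Suppose that $|\zeta(s)-\ell s|\le\theta(s^2+|s|^p)$ for all $s$ and some $|\ell|\le\theta$. We claim that in both models, for large $d$,
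\begin{align}\label{eq:mgf}
\E\big[e^{\zeta(s_k)};\,|s_k|\le d^{1/p}\big]=1+O_\theta(v_k).
\end{align}
This is trivial if $n_k=0$. In model R we have $|s_k|\le\tau\log d\le1/2$. In model G, for $1/2\le|s|\le d^{1/p}$ and $\log d\ge16\theta$,
\begin{align*}
\zeta(s)\le4\theta d^{1-2/p}s^2\le s^2/(4v_k).
\end{align*}
So this range contributes $O(e^{-1/(16v_k)})=O(v_k^3)$. Taylor's formula on $|s|\le1/2$ and the symmetry of $s_k$ now give \eqref{eq:mgf}.

Let $M_k$ be the left side of \eqref{eq:mgf} for $\zeta=\psi$, and expand to sixth order in the same way. We have $\E s_k^4=3v_k^2$ in model G and $\E s_k^4=3v_k^2-2n_k\tau^4$ in model R. With $\iota=1$ in model R and $\iota=0$ in model G,
\begin{align*}
\log M_k=\omega_2v_k+(3\omega_4-\omega_2^2/2)v_k^2+\iota\gamma n_k\tau^4+O(v_k^3).
\end{align*}
Both $\tau^2\sqrt d\log d=\sqrt\Delta\log d$ and $d\tau^6(\log d)^3$ are $o(\Delta)$. Therefore
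\begin{align}\label{eq:product}
\sum_k\log M_k=B_d+\iota\gamma\nu\Delta+o(\Delta),\qquad B_d:=\omega_2\nu d\tau^2+(3\omega_4-\omega_2^2/2)(\nu+\nu^2)\Delta.
\end{align}

Put $D=|\sum_ks_k|+\sum_k(s_k^2+|s_k|^p)$ and $\mathcal T=\{\max_k|s_k|\le d^{1/p}\}$. Let $Q$ be the law of $s=(s_1,\dots,s_d)$ tilted by the density $\mathbf 1_{\mathcal T}\prod_k(e^{\psi(s_k)}/M_k)$. Apply \eqref{eq:mgf} with $\zeta(s)=\psi(s)\pm s+s^2+|s|^p$. For large $d$ this gives $\E_Qe^D\le e^{D_0}$, where $D_0=C_1\nu d\tau^2$. Thus
\begin{align}\label{eq:Q}
Q(D>D_0+w)\le e^{-w}\quad(w\ge0),\qquad D_0=o(d),\qquad D_0^2/d=C_1^2\nu^2\Delta.
\end{align}

\emph{Step 3: Integrating out $g_0$.} Fix $s$ with $D\le\delta d$, where $\delta=\delta(p)>0$ is small. Write
\begin{align*}
\|y\mathbf 1+s\|_p^p=d|y|^p+J(y).
\end{align*}
We have $|J(y)|+|J'(y)|\le CD$ for $y\in[1/2,2]$. To see this, expand each summand to first order in $s_k$. The linear terms add up to a bounded multiple of $\sum_ks_k$, and each remainder is $O(s_k^2+|s_k|^p)$.

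For small $\delta$, the convex function $y\mapsto\|y\mathbf 1+s\|_p^p$ is below $d$ at $y=0$ and $y=1/2$, and above $d$ at $y=2$. So it equals $d$ at exactly two points $y_-<0<y_+$, and $y_+\in[1/2,2]$. From $y_+^p=1-J(y_+)/d$ we get $y_+=1+O(D/d)$, and then
\begin{align*}
y_+=1-\frac{J(1)}{pd}+O\Big(\frac{D^2}{d^2}\Big).
\end{align*}
Note that $\sum_k\psi(s_k)=\lambda(J(1)-p\eta\sum_ks_k)=O(D)$. By \eqref{eq:limit}, $y>y_+$ if and only if $g_0>z(s)$, where
\begin{align*}
z(s)=\frac1\sigma\Big(y_++\frac\eta d\sum_ks_k\Big)=\sqrt{\lambda pd}\,\Big(1-\frac{\sum_k\psi(s_k)}{\lambda pd}+O\Big(\frac{D^2}{d^2}\Big)\Big).
\end{align*}
For small $\delta$ we have $z(s)\asymp\sqrt d$. Mills' ratio then gives
\begin{align}\label{eq:mills}
\Big|\log\bar\Phi(z(s))+\frac{\lambda pd}2-\sum_k\psi(s_k)\Big|\le C_2\Big(\frac{D^2}d+\log d\Big).
\end{align}
Decrease $\delta$ so that also $4C_2\delta\le1$. The map $(s,g_0)\mapsto(-s,-g_0)$ preserves the law, $D$ and $\mathcal T$. It exchanges the events $y>y_+$ and $y<y_-$. Hence, in both models,
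\begin{align}\label{eq:two}
\P\big(\|\xi\|_p^p>d,\ D\le\delta d,\ \mathcal T\big)=2\,\E\big[\bar\Phi(z(s));\ D\le\delta d,\ \mathcal T\big],
\end{align}
and the same holds with $\|\xi\|_p^p\ge d$.

\emph{Step 4: The two tail probabilities.} In model R, restrict \eqref{eq:two} to $D\le D_0+1$. This event has $Q$-probability at least $1/2$. By \eqref{eq:product}--\eqref{eq:mills},
\begin{align}\label{eq:PR}
\log P_R\ge-\lambda pd/2+B_d+(\gamma\nu-C_3\nu^2-o(1))\Delta,
\end{align}
where $C_3=2C_2C_1^2$.

In model G, on $D\le\delta d$ we have $C_2D^2/d\le2C_2D_0^2/d+(D-D_0)_+/2$. By \eqref{eq:Q}, $\E_Qe^{(D-D_0)_+/2}\le2$. So the logarithm of \eqref{eq:two} is at most $-\lambda pd/2+B_d+(C_3\nu^2+o(1))\Delta$. The two omitted events satisfy
\begin{align*}
\P(\mathcal T^c)\le2d\,e^{-(d\log d)/2},\qquad\P(D>\delta d,\ \mathcal T)\le e^{-\theta\delta d}\,\E[e^{\theta D};\mathcal T]\le e^{-\lambda pd+o(d)}.
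\end{align*}
Here we took $\theta=\lambda p/\delta$ and used \eqref{eq:mgf} with $\zeta(s)=\theta(\pm s+s^2+|s|^p)$. Both terms are negligible because $B_d$ and $\Delta$ are $o(d)$. Thus
\begin{align}\label{eq:PG}
\log P_G\le-\lambda pd/2+B_d+(C_3\nu^2+o(1))\Delta.
\end{align}

\emph{Step 5: Conclusion.} Choose $\nu$ with $C_3\nu\le\gamma/8$, and put $\alpha_d=\exp(-\lambda pd/2+B_d+\gamma\nu\Delta/4)$. By \eqref{eq:PR} and \eqref{eq:PG}, for large $d$ we have $P_G<\alpha_d$ and $P_R\ge\alpha_de^{\gamma\nu\Delta/2}$. So \eqref{eq:master} gives
\begin{align*}
A_p(\alpha_d)\ge\tfrac12\alpha_d\,e^{\gamma\nu\Delta/2}.
\end{align*}
We have $\log(1/\alpha_d)\sim\lambda pd/2$ and $\alpha_{d+1}/\alpha_d\to e^{-\lambda p/2}$. Since $A_p$ is nondecreasing, the claim follows for all small $\alpha$.
\end{proof}

\section{Proofs of the auxiliary lemmas}\label{app:aux}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moment}}]
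Fix $x,y\in\R^d$. Put $w(u)=\|y+ux\|_p^p$ and $F(u)=(w(u)-s)_+^m$. We first show that $F''$ is convex. Since $p>3$ and $m\ge5$, the functions $w$ and $F$ are $C^3$, and their third derivatives are locally absolutely continuous. So it suffices to show that $F''''\ge0$ almost everywhere.

Let $I_j=\sum_{k:x_k\ne0}|y_k+ux_k|^{p-j}|x_k|^j$. Outside a finite set of $u$,
\begin{align*}
w''=p(p-1)I_2,\quad|w'''|\le p(p-1)(p-2)I_3,\quad w''''=p(p-1)(p-2)(p-3)I_4.
\end{align*}
By Cauchy--Schwarz, $I_3^2\le I_2I_4$. Hence
\begin{align}\label{eq:CS}
(w''')^2\le\kappa\,w''w'''',\qquad\kappa=\frac{p-2}{p-3}.
\end{align}
Where $w\le s$, the chain rule gives $F''''=0$. Where $w>s$, put $\lambda=(m-1)/(w-s)$ and $\vartheta=(m-3)/(m-1)$. Then
\begin{align*}
\frac{F''''}{m(w-s)^{m-1}}
&=\frac{(m-2)(m-3)}{(m-1)^2}\lambda^3(w')^4+6\,\frac{m-2}{m-1}\lambda^2(w')^2w''+3\lambda(w'')^2+4\lambda w'w'''+w''''\\
&\ge(6+2\sqrt3)\,\vartheta\lambda^2(w')^2w''-4\lambda|w'|\sqrt{\kappa w''w''''}+w''''.
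\end{align*}
Here we used \eqref{eq:CS} and $\vartheta^2\lambda^3(w')^4+3\lambda(w'')^2\ge2\sqrt3\,\vartheta\lambda^2(w')^2w''$. Condition \eqref{eq:m} says that $(6+2\sqrt3)\vartheta\ge4\kappa$. So the last line is at least $(2\lambda|w'|\sqrt{\kappa w''}-\sqrt{w''''})^2\ge0$.

The rest is the argument of \citet{Eaton} and \citet{Pin94}. Let $F_e$ be the even part of $F$. Then $F_e''$ is even and convex, hence nondecreasing on $[0,\infty)$. The derivative of $v\mapsto F_e(\sqrt v)$ is $\frac12\int_0^1F_e''(u\sqrt v)\,du$, so this function is convex. By Jensen's inequality,
\begin{align*}
\E F(\eps_1)=F_e(1)\le\E F_e(|g_1|)=\E F(g_1).
\end{align*}
Now replace $\eps_1,\dots,\eps_n$ by $g_1,\dots,g_n$ one at a time, conditioning on the other variables.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:doubling}}]
We write $W$ for $W(g)$ inside expectations, and likewise for other functions. For real $r\ge2$ put
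\begin{align*}
N_r=\|(W-h(0))_+\|_{L^r}=\|k((g_0)_+)\|_{L^r}.
\end{align*}
The main task is to show that $N_{2r}\le e^{Cp}N_r$.

\emph{Step 1: Consequences of convexity.} Since $|k(-x)|\le k(x)$ for $x\ge0$, we have $\|W-h(0)\|_{L^r}\le2N_r$. Hence
\begin{align}\label{eq:N}
\|W-\E W\|_{L^r}\le4N_r,\qquad|\E W-h(0)|\le2N_2,\qquad\sd(W)\le2N_2.
\end{align}
The function $k(x)/x$ is nondecreasing on $(0,\infty)$. The probability measures $\mu_r(dx)\propto x^r\phi(x)\,dx$ on $(0,\infty)$ increase stochastically with $r$. Therefore $N_r/\|(g_0)_+\|_{L^r}=\|k(x)/x\|_{L^r(\mu_r)}$ is nondecreasing in $r$, and
\begin{align}\label{eq:star}
\sqrt r\,N_2\le CN_r.
\end{align}
Next, every convex $V$ with $\E V^2<\infty$ satisfies
\begin{align}\label{eq:PV}
\|(\E V-V)_+\|_{L^r}\le C\sqrt r\,\sd(V).
\end{align}
This is a form of the inequality of \citet{PV}, and we recall the argument. Let $v=h_V-h_V(0)$, with $h_V$ from (E). Convexity gives $v(x)\ge xv(1)$ for $x\le0$. Since $h_V(0)$ is a median, $|\E V-h_V(0)|\le\sd(V)$. Hence $v(1)^2\bar\Phi(1)\le\E v(g_0)^2\le4\,\sd(V)^2$, and \eqref{eq:PV} follows.

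\emph{Step 2: Comparison with a smoothed version of $W$.} Let $\rho=3^{-1/2}$ and $V=\rho^{-p}U_\rho W-W$. We claim that $V$ is convex. The function $W$ is a sum of terms $|\ell(z)|^p$ with $\ell$ linear. The operator $U_\rho$ maps such a term to $f(\ell(z))$, where $f(u)=\E|\rho u+\varsigma g_0|^p$ for some $\varsigma\ge0$. Since $p-2\ge1$, Jensen's inequality gives
\begin{align*}
f''(u)=\rho^2p(p-1)\,\E|\rho u+\varsigma g_0|^{p-2}\ge\rho^p\,p(p-1)|u|^{p-2}.
\end{align*}
This proves the claim. Moreover, $\sd(V)\le(3^{p/2}+1)\,\sd(W)$ and
\begin{align*}
W-\E W=3^{p/2}\,U_\rho(W-\E W)+(\E V-V).
\end{align*}
For $r\ge2$ we have $\rho^2\le(r-1)/(2r-1)$. Applying (N) to the first term and \eqref{eq:PV} to the second gives
\begin{align*}
\|(W-\E W)_+\|_{L^{2r}}\le3^{p/2}\big(\|W-\E W\|_{L^r}+C\sqrt r\,\sd(W)\big).
\end{align*}
Together with \eqref{eq:N} and \eqref{eq:star}, this yields $N_{2r}\le C3^{p/2}N_r$.

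\emph{Step 3: From moments to quantiles.} By the Paley--Zygmund inequality, there is $C_1\ge1$ with
\begin{align*}
\P\big(k((g_0)_+)>N_r/2\big)\ge(1-2^{-r})^2(N_r/N_{2r})^{2r}\ge e^{-C_1pr}\qquad\text{for all }r\ge2.
\end{align*}
Given $x\ge2\sqrt{C_1p}$, take $r=x^2/(2C_1p)\ge2$. Then $\bar\Phi(x)<e^{-C_1pr}$, which forces $k(x)\ge N_r/2$. By Markov's inequality,
\begin{align*}
k(2x)\le N_r\,\bar\Phi(2x)^{-1/r}\le N_re^{4x^2/r}\le2e^{8C_1p}k(x).
\end{align*}
The lemma follows with a suitable $C_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:section}}]
Put $L=\log(1/\beta)$ and $H=\E[gg'-I\mid g\notin\mathcal K]$. Up to normalization, the quadratic form of $H$ is the convex influence of \citet{DNS}.

Fix a unit vector $\theta$, let $\Pi$ be the projection onto $\theta^\perp$, and put
\begin{align*}
\chi(u)=\P(u\theta+\Pi g\notin\mathcal K),\qquad b=\theta'H\theta.
\end{align*}
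By (P), the even function $1-\chi$ is log-concave. So $\chi$ is nondecreasing on $[0,\infty)$. Also $\E\chi(g_0)=\beta$. Since $\E[g_0^2-1;|g_0|>u]=2u\phi(u)$,
\begin{align*}
\beta b=\E[(g_0^2-1)\chi(g_0)]=\int_{[0,\infty)}2u\phi(u)\,d\chi(u)\ge0.
\end{align*}
In particular, $H$ is positive semi-definite. We have $\bar\Phi(u)\le u\phi(u)$ for $u\ge1$, and $2u\phi(u)\ge1/5$ on $[1,2]$. Hence
\begin{align*}
\beta\le\chi(1)+\int_{[1,\infty)}2\bar\Phi(u)\,d\chi(u)\le\chi(1)+\beta b,\qquad\chi(2)-\chi(1)\le5\beta b.
\end{align*}
Moreover, $\chi(2)\le\beta/(2\bar\Phi(2))\le1/2$. Log-concavity gives $(1-\chi(0))(1-\chi(2))\le(1-\chi(1))^2$, and so
\begin{align*}
\chi(1)-\chi(0)\le\frac{1-\chi(1)}{1-\chi(2)}\,(\chi(2)-\chi(1))\le10\beta b.
\end{align*}
Thus $\chi(0)\ge\beta(1-11b)$. Taking $\theta=\eps/\sqrt n$, we see that the event in the lemma implies $\eps'H\eps\ge n/22$.

To bound the probability of this, note that Jensen's inequality gives $\E[Y\mid g\notin\mathcal K]\le L+\log\E e^Y$. With $Y=(\theta'g)^2/4$ we get $\|H\|_{op}\le5L$. With $Y=(\|g\|_2^2-n)/1000$ we get $\mathrm{tr}(H)\le1000L+n/500$. Let $v=1/(20L)$. Since $\cosh u\le e^{u^2/2}$ and $2v\|H\|_{op}\le1/2$,
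\begin{align*}
\E e^{v\eps'H\eps}=\E e^{\sqrt{2v}\,g'H^{1/2}\eps}\le\E e^{vg'Hg}=\det(I-2vH)^{-1/2}\le e^{2v\,\mathrm{tr}(H)}.
\end{align*}
Markov's inequality now gives $\P(\eps'H\eps\ge n/22)\le\exp\{100-n/(500L)\}$.
\end{proof}

\end{document}
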